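\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newenvironment{proofidea}{\begin{proof}[Proof idea]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\AO}{AO}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Causal Strategic Experiments:\\ One Decision Rule Matches the Optimal Randomized Trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A published decision rule moves the features of strategic agents, so it can be used to learn how those features affect an outcome. Existing methods deploy many rules, and assume either that all agents share one effect or that nothing is confounded. We show that one rule suffices, without either assumption. Each agent may have their own unknown smooth, strongly convex cost and their own nonlinear outcome function, dependent in any way. We add a small random bonus to the rule in use, publish the result to everyone, and estimate the unweighted average causal effect of all $d\ge3$ features from polynomially many samples. For $d\ge4$, the worst-case error has the same order, at every budget, as that of the best adaptive trial run by an experimenter who sees agents' costs and dictates their features. When the budget binds, the leading constants agree. We also locate a sharp threshold. The effect can be estimated if the bonus may curve upward faster than the stiffest cost. Under any cap below that curvature, no number of rules identifies even its sign.
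\end{abstract}

\section{Introduction}

People change their behavior when they learn how they will be scored. \citet{shavit} turned this nuisance into a method. A decision-maker who publishes a rule has intervened on the world, and can learn from the response which features cause the outcome. This offers a way around the finding of \citet{miller} that designing good incentives requires causal inference. But how good an intervention is a decision rule?

An experimenter who runs a randomized trial chooses each subject's features. A decision-maker only offers rewards, and the agents decide how far to move and in which direction.

Take a health insurer that scores its members on exercise and sleep, and wants to know what an extra hour of exercise does for the average member. It can raise the reward for exercise and watch. But members with free time respond the most, and they need not be the ones who benefit most. Some find the hour by sleeping less, while others sleep more once they exercise. The insurer sees neither what a member would otherwise have done nor what the change cost them. It measures a blend of effects, weighted by unknown responsiveness, and the blend can be negative even if exercise helps every member.

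More data does not remove the weights. They are a basic limitation of instrumental variables \citep{imbensangrist,cfnq}. Strategic instrumental variable regression avoids them by assuming that all agents share one effect \citep{harris}.

What if the rule itself could remove them? We combine two observations. First, suppose the rule is covered with small random bumps, drawn from the right distribution. Then an agent with net cost $C$ chooses features $x$ with density nearly proportional to $e^{-C(x)/\tau}$, where $\tau$ sets the height of the bumps. Each agent thus runs a randomized experiment on themselves, with an assignment density that the decision-maker does not know.

Second, marginal cost equals marginal reward at an optimum. The decision-maker knows the marginal reward, because it is the slope of their own rule. So \emph{each agent's choice reveals the logarithmic derivative of their own assignment density}. This is the weight that converts an outcome into an estimate of its causal gradient, through integration by parts. The unknown cost cancels, and all agents count equally.

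\subsection{Summary of Results}

In Section~\ref{sec:setting}, we set up a nonparametric version of causal strategic learning, with heterogeneous costs, heterogeneous effects and unrestricted confounding.

In Section~\ref{sec:est}, we construct the rule and show that one deployment estimates the average causal effect (Theorem~\ref{thm:main}). The rule is the same for all agents, and on any bounded region it can be made arbitrarily close to the rule already in use.

In Section~\ref{sec:trial}, we compare it with all adaptive trials that impose the same burden on agents. One rule attains the minimax rate of such trials, and attains their minimax constant when the budget binds (Theorem~\ref{thm:trial}).

In Section~\ref{sec:curv}, we show that bumps are necessary and determine how sharply they must curve (Theorem~\ref{thm:curv}). Linear rules fail even with quadratic costs and linear outcomes (Proposition~\ref{prop:linear}).

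In Section~\ref{sec:ao}, we use wider bumps to estimate the gradient of the agent outcomes objective (Theorem~\ref{thm:ao}). When features have a bounded density, this reduces the $d+1$ rules used by \citet{shavit} to one.

\subsection{Related Work}

\paragraph{Parameter estimation.}
\citet{shavit} and \citet{bechavod} recover a common linear effect when there is no hidden confounding. The closest work to ours is \citet{harris}, who treat a sequence of linear rules as instruments. They allow hidden confounders and heterogeneous quadratic costs, but the effect must be linear and common to all agents. \citet{yan} recover a nonlinear causal graph, assuming no hidden confounders and using a number of deployments that grows with the number of features. We know of no earlier estimator of the unweighted average effect in our setting, with any number of deployments.

\paragraph{Agent outcomes and prediction risk.}
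\citet{kleinberg} characterize the efforts that a rule can incentivize when the agent's problem is known. In performative prediction \citep{perdomo}, the effect of changing a rule is usually estimated by varying the rule over time \citep{izzo} or across agents \citep{sahoo}. \citet{mendler} give conditions under which the effect of a prediction on an outcome is identified from a single deployed model. In their setting the features do not respond.

\paragraph{Economics.}
Under heterogeneous responses, instruments identify compliance-weighted effects \citep{imbensangrist,agi}. \citet{cfnq} give a general account for continuous treatments. Unweighted averages are usually obtained by restricting the response, for example to be monotone in a scalar unobservable \citep{imbensnewey}, or by using incentives large enough to move everyone. \citet{chavez} designs experiments for the partially identified case in between, with a binary treatment.

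The idea that choices under a designed incentive reveal an agent's type appears in the Roy model with varying prices \citep{heckman} and in selective trials \citep{chassang}. \citet{caetano} identify an effect without an instrument, for the agents near a bunching point. Reading marginal cost off the slope of a price schedule goes back to \citet{rosen}.

\paragraph{Probabilistic tools.}
Our bonus is, up to scale, the logarithm of the max-stable process of \citet{smith}. That such processes induce continuous logit choice is due to \citet{resnick} and \citet{dagsvik}, who use them to model tastes, and it underlies the sampler of \citet{maddison}. Weighting by a logarithmic derivative to estimate an average derivative is due to \citet{stoker}. Our new step is to use the process as a published incentive, so that the first-order condition supplies this weight for each agent.

\section{Problem Setting}\label{sec:setting}

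An agent of type $\theta$ can present visible features $x\in\R^d$ at cost $c_\theta(x)$. They then have a random outcome $y$ with mean $m_\theta(x)$ and variance at most $v_\theta$. The law of $y$ depends only on $\theta$ and $x$. Types are drawn independently from an unknown distribution $P$ and are never observed. All functions are jointly measurable in their arguments and $\theta$.

The decision-maker currently uses a rule $f_0:\R^d\to\R$, possibly zero. We call $C_\theta=c_\theta-f_0$ the \emph{net cost}. Its minimizer $x^0_\theta$ is the agent's choice under $f_0$. There is a single round of interaction.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{enumerate}
\item The decision-maker draws a \emph{bonus} $h:\R^d\to\R$ and publishes the rule $f_0+h$.
\item Agents $\theta_1,\dots,\theta_n\sim P$ arrive, independently of $h$. Agent $i$ presents $X_i\in\argmax_x\{h(x)-C_{\theta_i}(x)\}$.
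\item The decision-maker observes $(X_i,y_i)$ for each agent.
\end{enumerate}}}
\end{center}

Fix $0<\mu<L$ and $B,S,\sigma,s>0$. Let $\cP$ be the class of populations that satisfy the following.
\begin{itemize}
\item[(A1)] $\mu I\preceq\nabla^2C_\theta\preceq LI$, and $\nabla^2C_\theta$ is $S$-Lipschitz in operator norm.
\item[(A2)] $\|\nabla m_\theta\|\le B$, and $\nabla m_\theta$ is $S$-Lipschitz. Also $\E\sigma_\theta^2\le\sigma^2$, where $\sigma_\theta^2=m_\theta(x_\theta^0)^2+v_\theta$.
\item[(A3)] $x_\theta^0$ has a density bounded by $s^{-d}$.
\end{itemize}
Nothing restricts the dependence between an agent's starting point, cost and outcome function. Assumption (A1) says that every agent can move in every direction. Some such condition is needed, since an agent who cannot move reveals nothing about their own effect.

\begin{objective}
\emph{Parameter estimation} asks for the average causal effect
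\[
\beta=\E\big[\nabla m_\theta(x_\theta^0)\big],
\]
with error measured by $\E\|\hat\beta-\beta\|^2$.
\end{objective}

\begin{objective}
Let $x_\theta(\omega)$ be the response to the linear bonus $\langle\omega,x\rangle$, and let $r_\theta(\omega)=m_\theta(x_\theta(\omega))$. The \emph{agent outcomes} objective is $\AO(\omega)=\E\,r_\theta(\omega)$.
\end{objective}

We measure the burden of an experiment by its \emph{distortion}
\[
\Dist=\frac1n\sum_{i=1}^n\E\big[C_{\theta_i}(X_i)-C_{\theta_i}(x^0_{\theta_i})\big].
\]
This is the average payment that would compensate agents for being moved from their preferred features.

In the model of \citet{shavit}, an action $a$ costs $\frac12\|a\|^2$ and shifts all features by $Ma$, and the outcome is linear with coefficients $\omega^*$. Let $M_v$ consist of the visible rows of $M$, omitting the constant feature, and let $A=M_vM_v^T$. If $A$ is invertible and $f_0$ is affine, then $\nabla^2C_\theta=A^{-1}$. When actions move no hidden feature, $\beta$ is the visible part of $\omega^*$. Otherwise $\beta$ also includes the hidden side effects of the cheapest way to change $x$.

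\subsection{Illustrative example}

Return to the insurer, with exercise as feature 1 and sleep as feature 2. There are two equally common types, with quadratic costs and linear outcomes:
\[
A_\pm=\begin{pmatrix}2&\pm1\\ \pm1&2\end{pmatrix},\qquad \nabla m_\pm=(1,\mp4)^T .
\]
Exercise has effect $+1$ for everyone, and $\beta=(1,0)^T$. A linear bonus $\omega$ moves an agent by $A_\pm\omega$. Two-stage least squares with $\omega$ as the instrument therefore converges to $\E[A]^{-1}\E[A\nabla m]=(-1,0)^T$, which has the wrong sign.

Under our bonus with very narrow bumps, an agent instead moves by $\delta\sim N(0,\tau A_\pm)$. The slope of the bonus at their choice is $g=A_\pm^{-1}\delta$. Thus $\E[g]=0$ and $\E[g\delta^T]=\tau I$ for both types, and $\E[yg]/\tau=(1,0)^T$. Agents who move less reveal a larger slope, and the two factors cancel.

\section{Parameter Estimation}\label{sec:est}

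The bonus has a height parameter $\tau>0$ and a curvature parameter $K>0$. Put $w=\sqrt{2\pi\tau/K}$. Let $\Pi$ be a unit-rate Poisson process on $\R^d\times(0,\infty)$, and define
\begin{equation}\label{eq:h}
h(x)=\max_{(z,t)\in\Pi}\Big\{-\tau\log(w^dt)-\tfrac K2\|x-z\|^2\Big\}.
\end{equation}
We call each term in the maximum a \emph{bump}.

\begin{algorithm}[ht]
\caption{Estimation from One Rule}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $f_0,\tau,K,n$
\STATE Draw $h$ as in \eqref{eq:h} and publish $f_0+h$
\STATE Observe $(X_1,y_1),\dots,(X_n,y_n)$
\STATE Let $g_i=\nabla h(X_i)$
\STATE Return $\hat\beta=\frac1{n\tau}\sum_{i=1}^ny_ig_i$
\end{algorithmic}
\end{algorithm}

The algorithm rests on an identity that holds for each agent separately.

\begin{lemma}\label{lem:id}
Fix an agent whose net cost $C:\R^d\to\R\cup\{\infty\}$ is proper, closed and strongly convex. Almost surely their best response $X$ is unique and $g=\nabla h(X)$ exists. There is a random symmetric matrix $0\preceq J\preceq I$ such that, for every continuously differentiable $F$ with bounded gradient,
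\begin{equation}\label{eq:id}
\E[F(X)\,g]=\tau\,\E[J\,\nabla F(X)].
\end{equation}
Under (A1), $\|I-J\|\le L/K$.
\end{lemma}

Agents move over distances governed by the length $\ell$ below. The quantity $\chi$ measures how much two agents' choices overlap:
\[
\ell^2=\tau\Big(\frac1\mu+\frac1K\Big),\qquad \chi=\Big(\frac{6\ell}{s}\Big)^d .
\]

\begin{theorem}\label{thm:main}
For every $P\in\cP$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\|\hat\beta-\beta\|^2\le\Big(\frac1n+8\chi\Big)\Big(\sigma\sqrt{\frac{dL}{\tau}}+\frac{(d+3)BL}{\mu}\Big)^2+\Big(\frac{BL}{K}+S\sqrt{\frac{d\tau}{\mu}}\Big)^2
\end{equation}
and
\begin{equation}\label{eq:dist}
\Dist\le\min\Big\{d\tau,\ \frac{d\tau}{2}+\frac{S\,((d+1)L\tau)^{3/2}}{12\mu^3}\Big\}.
\end{equation}
For every $R>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:size}
\sup_{[-R,R]^d}|h|\le\tau\big(\pi d+d\log(1+2R/w)+\log(2/\delta)\big).
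\end{equation}
If $d\ge3$, mean squared error $\epsilon^2$ is attained with $n$ polynomial in $d,L,B,S,\sigma,1/\mu,1/s$ and $1/\epsilon$.
\end{theorem}

\begin{proofidea}
The center of the bump that an agent chooses has density proportional to $e^{-C_K/\tau}$, where $C_K$ is a smoothed version of $C$. The slope $g$ equals $\nabla C_K$ at that center. Integration by parts gives Lemma~\ref{lem:id}, which controls the bias. The difficulty in the variance is that all agents face the same draw of $h$. However, adding one bump affects only nearby agents, and (A3) says that they are a small share of the population. The Poincar\'e inequality for Poisson processes turns this into the term $8\chi$. Complete proofs of all results are in the appendix.
\end{proofidea}

Once published, the rule is deterministic, and agents with equal features receive equal decisions. The expectation in \eqref{eq:main} includes the single draw of $h$. The guarantee holds for every population that is fixed before this draw.

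\begin{remark}\label{rem:fresh}
If each agent faces an independent draw of $h$, the terms $y_ig_i$ are independent. Then \eqref{eq:main} holds without the term $8\chi$, and (A3) is not needed. This covers $d=1$ and $d=2$.
\end{remark}

\begin{remark}
Agents who cannot move freely do no harm if the effect is a common vector $\omega^*$. Lemma~\ref{lem:id} then gives $\E[gy]=\E[gX^T]\omega^*$ with $\E[gX^T]=\tau\E[J]$. For quadratic costs, $J=KA(I+KA)^{-1}$. So $\E[J]$ is invertible exactly when $\E[A]$ is, which is the rank condition of \citet{harris}.
\end{remark}

\section{Comparison with Randomized Trials}\label{sec:trial}

In a \emph{trial}, an experimenter sees the whole net cost function of each arriving agent, dictates $X_i$, and observes $y_i$. The choice of $X_i$ may be randomized and may depend on all earlier data.

Let $R_{\rm trial}(n,\Delta)$ be the infimum of $\sup_{P\in\cP}\E\|\hat\beta-\beta\|^2$ over all estimators and all trials with $\Dist\le\Delta$ on $\cP$. Define $R_{\rm rule}(n,\Delta)$ in the same way for the one-round protocol of Section~\ref{sec:setting}. An experimenter can compute best responses and so imitate any rule. Hence $R_{\rm trial}\le R_{\rm rule}$.

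\begin{theorem}\label{thm:trial}
Fix $d\ge4$ and the constants defining $\cP$. Uniformly over $n\ge1$ and $\Delta>0$,
\[
R_{\rm rule}(n,\Delta)\ \asymp\ R_{\rm trial}(n,\Delta)\ \asymp\ \min\Big\{1,\frac1{n\Delta}\Big\}+\frac1{\sqrt n}.
\]
If $n\Delta\to\infty$ and $n\Delta^2\to0$, then
\[
R_{\rm rule}(n,\Delta)\ \sim\ R_{\rm trial}(n,\Delta)\ \sim\ \frac{L\sigma^2d^2}{2n\Delta}.
\]
\end{theorem}

The conditions in the second statement say that the error tends to zero and that the budget is its dominant source. In this regime the algorithm can be tuned from $d$ and $\Delta$ alone. With the independent draws of Remark~\ref{rem:fresh}, both statements hold in every dimension.

\begin{proofidea}
Algorithm~\ref{alg} has variance about $\sigma^2dL/(n\tau)$ and distortion about $d\tau/2$. For the lower bound, give every agent the cost $\frac L2\|x-x^0\|^2$. The budget then limits the total squared displacement to $2n\Delta/L$. This limits the Fisher information of any trial, and the van Trees inequality gives the same constant.
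\end{proofidea}

\section{Curvature and Identifiability}\label{sec:curv}

Our bonus gives each agent a non-concave problem. We now show that this cannot be avoided. Say that $h:\R^d\to\R$ has \emph{upward curvature at most $\gamma$} if $h(x)-\frac\gamma2\|x\|^2$ is concave. Linear and concave bonuses have upward curvature at most $0$.

\begin{theorem}\label{thm:curv}
\begin{enumerate}
\item[(a)] If $\gamma<L$, there are two populations in $\cP$ whose average effects are $be_1$ and $-be_1$, with $b\ne0$, and which give the same law of $(X,y)$ under every bonus of upward curvature at most $\gamma$.
\item[(b)] If $\gamma>L$, the bonus \eqref{eq:h} can be replaced by one of upward curvature at most $\gamma$ without changing the choice, decision or slope $g$ of almost any agent. In particular, \eqref{eq:main}, \eqref{eq:dist} and Theorem~\ref{thm:trial} continue to hold.
\end{enumerate}
\end{theorem}

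Part (a) places no limit on the size or number of the bonuses. They may be chosen adaptively and randomized across agents.

\begin{proofidea}
Consider agents with cost curvature $a>\gamma$. Under a smooth bonus, the map from their choice back to their starting point has Jacobian $\det(I-\nabla^2h/a)$. This is a polynomial of degree at most $d$ in $1/a$. We choose outcomes for which the data see only such polynomials, while $\beta$ is linear in $a$. A signed combination of $d+2$ types cancels the former and not the latter. For (b), we fill in the valleys between bumps, which no agent visits.
\end{proofidea}

The populations in part (a) have nonlinear outcomes. Linear rules fail without this.

\begin{proposition}\label{prop:linear}
For $d\ge3$, there are two populations in $\cP$, with quadratic net costs and affine outcomes, that have different $\beta$ and give the same law of $(X,y)$ under every linear bonus.
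\end{proposition}

\section{Agent Outcome Maximization}\label{sec:ao}

To improve outcomes, the decision-maker needs effects that \emph{are} weighted by responsiveness. The same algorithm provides them when $K$ is small, because a wide bump looks to each agent like a random linear bonus. Here agents need not be able to move in every direction, or at all.

\begin{theorem}\label{thm:ao}
Suppose each $C_\theta:\R^d\to\R\cup\{\infty\}$ is proper, closed and $\mu$-strongly convex. Suppose $\|\nabla r_\theta\|\le B$, $\nabla r_\theta$ is $S$-Lipschitz, $\E\sigma_\theta^2\le\sigma^2$, and (A3) holds. Let $\nu=\nabla\AO(0)$ and $\hat\nu=\hat\beta/K$. Then
\[
\E\|\hat\nu-\nu\|^2\le\Big(\frac1n+8\chi\Big)\Big(\sigma\sqrt{\frac d{K\tau}}+(d+3)B\Big)^2+\Big(\frac{BK}{\mu}+S\sqrt{dK\tau}\Big)^2 .
\]
For $d\ge3$, polynomially many samples again suffice for any target error.
\end{theorem}

In the model of \citet{shavit} with $f_0=0$, each $r_\theta$ is affine. This remains true with hidden features, rank-deficient $M$, non-gaming agents, and agent-specific $M$ and $\omega^*$. Hence $\hat\omega=\hat\nu/\|\hat\nu\|$ satisfies
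\[
\AO(\hat\omega)\ge\max_{\|\omega\|\le1}\AO(\omega)-2\|\hat\nu-\nu\| .
\]

\begin{remark}
The same round determines the prediction risk in their original model, if the gaming fraction $p>0$ is known. Let $(x^0,y^0)$ be an agent's data without gaming, and let $Q(\omega)=\omega^TA\omega-\omega^TM_vM^T\omega^*$. The risk of the rule $\alpha+\langle\omega,x\rangle$ is
\[
\E(\alpha+\omega^Tx^0-y^0)^2+2p\,Q(\omega)\,\E[\alpha+\omega^Tx^0-y^0]+p\,Q(\omega)^2 .
\]
Theorem~\ref{thm:ao} estimates $pM_vM^T\omega^*$. With the coordinates of $X$ as outcomes, it estimates $pA$. Finally, $(X,y)$ is within $O(\|g\|)$ of $(x^0,y^0)$, and $\E\|g\|^2\le dK\tau$ by Lemma~\ref{lem:mom}. So sample moments estimate the remaining coefficients. The whole quartic is thus available offline, whether or not the naive predictor overestimates the effect of gaming.
\end{remark}

\section{Discussion}

For estimating average marginal effects, publishing one rule is asymptotically as good in the worst case as controlling agents' features directly. The responsiveness weights that arise with linear rules can be removed by design.

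The result has limits. It concerns effects near agents' current choices. It relies on exact global best responses to a rule with many local optima, and Theorem~\ref{thm:curv} shows that some non-concavity is necessary. Our guarantees are statistical: the number of bumps in a bounded region is exponential in $d$, and we claim no efficient algorithm for storing the rule or responding to it. Finding a rule with the same guarantee and easy best responses is the main question left open. We also do not determine the best one-rule error for $d\le3$.

\section{Appendix}

For a random vector $U$, write $\|U\|_k=(\E\|U\|^k)^{1/k}$ and $\Var U=\E\|U-\E U\|^2$.

\subsection{Parameter Estimation}

Unless (A1) is invoked, net costs in this subsection are only assumed proper, closed and $\mu$-strongly convex. We drop $\theta$ when discussing one agent. Define the Moreau envelope
\[
C_K(z)=\min_x\big\{C(x)+\tfrac K2\|x-z\|^2\big\},
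\]
and let $\prox(z)$ be the minimizer. We use the following standard facts \citep{bc}. The function $C_K$ is differentiable and is minimized at $x^0$. Its gradient is Lipschitz and satisfies
\begin{equation}\label{eq:moreau}
\nabla C_K(z)=K(z-\prox(z))\in\partial C(\prox(z)).
\end{equation}
Its conjugate is $C^*+\|\cdot\|^2/(2K)$. By the duality of smoothness and strong convexity, $H=\nabla^2C_K$ therefore satisfies, almost everywhere,
\begin{equation}\label{eq:H}
(\tau/\ell^2)I\preceq H\preceq\Lambda I .
\end{equation}
Here $\Lambda=K$ is always valid, and $\Lambda=L$ is also valid under (A1). Let $q$ be the probability density proportional to $e^{-C_K/\tau}$.

We state four lemmas, deduce Lemma~\ref{lem:id} and Theorem~\ref{thm:main}, and then prove the four lemmas.

\begin{lemma}\label{lem:law}
Almost surely, $h$ is the maximum of finitely many bumps on each bounded set, and a unique point of $\Pi$ minimizes $t/q(z)$. Let $Z$ be its location and $T$ the minimum value. Then $Z$ has density $q$, and $T$ is standard exponential and independent of $Z$. The unique best response is $X=\prox(Z)$, and $g=\nabla h(X)=\nabla C_K(Z)$. Moreover, \eqref{eq:size} holds.
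\end{lemma}

The density $q$ has Gaussian tails and satisfies $\tau\nabla q=-q\nabla C_K$. Integration by parts therefore gives
\begin{equation}\label{eq:stein}
\E[\phi(Z)\,g]=\tau\,\E[\nabla\phi(Z)]
\end{equation}
for every locally Lipschitz $\phi$ whose gradient grows at most polynomially.

\begin{lemma}\label{lem:mom}
For each agent, $\|g\|_2^2\le d\Lambda\tau$, $\|g\|_4^2\le(d+1)\Lambda\tau$ and $\|g\|_8^2\le(d+3)\Lambda\tau$. Also $\E\exp\big(\|Z-x^0\|^2/(4\ell^2)\big)\le2^{d/2}$.
\end{lemma}

\begin{lemma}\label{lem:one}
Assume (A3). For vector-valued functions $\xi_\theta$, let $\Phi(\Pi)=\int\xi_\theta(Z_\theta)\,P(d\theta)$. Then
\[
\Var\Phi\le4\chi\int\|\xi_\theta(Z_\theta)\|_4^2\,P(d\theta)
\]
whenever the right side is finite. The norm is over $\Pi$, with $\theta$ fixed.
\end{lemma}

\begin{lemma}\label{lem:var}
Assume (A3) and $\E\sigma_\theta^2\le\sigma^2$. If $|m_\theta(X)-m_\theta(x_\theta^0)|\le b\|g\|$ almost surely, then
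\[
\Var\hat\beta\le\Big(\frac1n+8\chi\Big)\big(\sigma\sqrt{d\Lambda/\tau}+(d+3)b\Lambda\big)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
By \eqref{eq:moreau}, the Jacobian of $\prox$ at $Z$ is $J=I-H(Z)/K$. The bounds on $J$ follow from \eqref{eq:H}. Now use Lemma~\ref{lem:law} and apply \eqref{eq:stein} to $\phi=F\circ\prox$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $u=X-x^0$. By \eqref{eq:moreau}, $g=\nabla C(X)$. Strong convexity gives $\mu\|u\|^2\le\langle u,g\rangle$, and so $\|u\|\le\|g\|/\mu$. Applying \eqref{eq:id} to the coordinates of $u$ gives
\begin{equation}\label{eq:equi}
\E\langle u,g\rangle=\tau\,\E\tr J\le d\tau .
\end{equation}

\emph{Error.} By \eqref{eq:id}, $\E\hat\beta=\E[J\nabla m_\theta(X)]$. Therefore
\[
\|\E\hat\beta-\beta\|\le\frac{BL}K+S\,\E\|u\|\le\frac{BL}K+S\sqrt{d\tau/\mu}.
\]
Lemma~\ref{lem:var} with $b=B/\mu$ and $\Lambda=L$ bounds the variance. Together these give \eqref{eq:main}.

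\emph{Distortion.} Convexity gives $C(X)-C(x^0)\le\langle u,g\rangle$. For the second bound, the function $\lambda\mapsto\langle u,\nabla C(x^0+\lambda u)\rangle$ vanishes at $0$, and its derivative is $S\|u\|^3$-Lipschitz. The trapezoid rule on $[0,1]$ gives
\[
C(X)-C(x^0)\le\tfrac12\langle u,g\rangle+\tfrac S{12}\|u\|^3 .
\]
Since $\E\|u\|^3\le\|g\|_4^3/\mu^3$, the bound \eqref{eq:dist} follows from \eqref{eq:equi} and Lemma~\ref{lem:mom}. The bound \eqref{eq:size} is part of Lemma~\ref{lem:law}.

\emph{Sample size.} Take $K=\max\{\mu,4BL/\epsilon\}$ and $\tau\le\min\{1,\ \mu s^2/72,\ \mu\epsilon^2/(16dS^2)\}$. The last square in \eqref{eq:main} is then at most $\epsilon^2/4$. For $d\ge3$ we have $\chi\le(72\tau/(\mu s^2))^{3/2}$. So the first term of \eqref{eq:main} is at most a polynomial in the parameters times $1/(n\tau)+\sqrt\tau$. Choose $\tau$ polynomially small, and then $n$ polynomially large.
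\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Let $\Omega=[-R,R]^d$ and $N=(1+2R/w)^d$. The expected number of bumps that exceed $\tau\lambda$ somewhere on $\Omega$ is
\[
w^{-d}e^{-\lambda}\int e^{-K\operatorname{dist}(z,\Omega)^2/(2\tau)}\,dz=Ne^{-\lambda}.
\]
This is finite for every real $\lambda$. Any one bump is bounded below on $\Omega$, so only finitely many bumps matter there.

Now take $\lambda=\log(2N/\delta)$. By the display, $\sup_\Omega h\le\tau\lambda$ except with probability $\delta/2$. Cover $\Omega$ by at most $N$ cubes of side $w$. Each cube fails to contain the location of a point with $w^dt\le\lambda$ with probability $e^{-\lambda}$. So, except with probability $\delta/2$,
\[
\inf_\Omega h\ge-\tau\log\lambda-\tfrac K2dw^2\ge-\tau(\lambda+\pi d).
\]
This proves \eqref{eq:size}.

The best utility that the agent can get from the bump $(z,t)$ is $-\tau\log(w^dt)-C_K(z)$, attained only at $\prox(z)$. Maximizing this over $\Pi$ means minimizing $t/q(z)$. The map $(z,t)\mapsto(z,t/q(z))$ sends $\Pi$ to a Poisson process with intensity $q(z)\,dz\,dt$. This is a unit-rate process on $(0,\infty)$ with independent marks of density $q$. Its first point is $(Z,T)$, which has the stated law.

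Hence $X=\prox(Z)$ is the unique best response. No other bump attains $h(X)$, since it would give the same utility. By local finiteness, $h$ equals the chosen bump near $X$. Thus $\nabla h(X)=K(Z-X)=\nabla C_K(Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Apply \eqref{eq:stein} to the coordinates of the vector field $\|\nabla C_K\|^{2k-2}\nabla C_K$ and take the trace. By \eqref{eq:H}, the divergence of this field is at most $\Lambda(d+2k-2)\|\nabla C_K\|^{2k-2}$. So
\[
\E\|g\|^{2k}\le\Lambda\tau(d+2k-2)\,\E\|g\|^{2k-2}.
\]
Iterating and using the AM--GM inequality gives $\|g\|_{2k}^2\le\Lambda\tau(d+k-1)$. Take $k=1,2,4$.

Next let $W=Z-x^0$. By \eqref{eq:H}, $\langle W,g\rangle\ge(\tau/\ell^2)\|W\|^2$. The same argument with the field $\|W\|^{2k-2}W$ gives
\[
\E\|W\|^{2k}\le\ell^2(d+2k-2)\,\E\|W\|^{2k-2}.
\]
For $W'\sim N(0,\ell^2I)$ this recursion holds with equality. Summing the exponential series, we get $\E e^{\|W\|^2/(4\ell^2)}\le\E e^{\|W'\|^2/(4\ell^2)}=2^{d/2}$.
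\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
By Jensen's inequality, $\Phi$ is square integrable. Let $D_{z,t}\Phi$ be the change in $\Phi$ when the point $(z,t)$ is added to $\Pi$. The Poincar\'e inequality for Poisson processes \citep[Theorem~18.7]{last}, applied to each coordinate, states that
\[
\Var\Phi\le\E\iint\|D_{z,t}\Phi\|^2\,dt\,dz .
\]
Ignoring ties, which form a null set, the new point changes $Z_\theta$ to $z$ exactly when $t<T_\theta q_\theta(z)$. With $e_\theta(z)=\|\xi_\theta(z)-\xi_\theta(Z_\theta)\|$, we have
\[
\|D_{z,t}\Phi\|\le\int\mathbf 1\{t<T_\theta q_\theta(z)\}\,e_\theta(z)\,P(d\theta).
\]
Let $k_\theta(z)=\exp(-\|z-x_\theta^0\|^2/(8\ell^2))$. Minkowski's inequality in $L^2(dt)$, followed by Cauchy--Schwarz in $\theta$, gives
\begin{align*}
\int\|D_{z,t}\Phi\|^2\,dt
&\le\Big(\int\sqrt{T_\theta q_\theta(z)}\;e_\theta(z)\,P(d\theta)\Big)^2\\
&\le\int k_\theta(z)\,P(d\theta)\cdot\int\frac{T_\theta\,q_\theta(z)\,e_\theta(z)^2}{k_\theta(z)}\,P(d\theta).
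\end{align*}
By (A3), the first factor is at most $(8\pi\ell^2/s^2)^{d/2}$ for every $z$.

For the second factor, fix $\theta$ and let $Z'$ be an independent copy of $Z_\theta$. Recall that $T_\theta$ has mean one and is independent of $Z_\theta$. By Cauchy--Schwarz and Lemma~\ref{lem:mom},
\begin{align*}
\E\int\frac{T_\theta\,q_\theta(z)\,e_\theta(z)^2}{k_\theta(z)}\,dz
&=\E\,\frac{\|\xi_\theta(Z')-\xi_\theta(Z_\theta)\|^2}{k_\theta(Z')}\\
&\le4\|\xi_\theta(Z_\theta)\|_4^2\,\big(\E\,k_\theta(Z')^{-2}\big)^{1/2}
\le4\cdot2^{d/4}\,\|\xi_\theta(Z_\theta)\|_4^2 .
\end{align*}
The lemma follows because $8\sqrt2\,\pi<36$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Given $\Pi$, the terms $y_ig_i/\tau$ are independent and identically distributed. Their conditional mean is $\Phi(\Pi)$ with $\xi_\theta(z)=m_\theta(\prox_\theta(z))\nabla C_{\theta,K}(z)/\tau$. Hence
\[
\Var\hat\beta\le\tfrac1n\,\E\|yg/\tau\|^2+\Var\Phi .
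\]
By hypothesis, $|m_\theta(X)|\le\E[y^2\mid\theta,\Pi]^{1/2}\le\sigma_\theta+b\|g\|$. Put $U_\theta=\sigma_\theta\sqrt{d\Lambda/\tau}+(d+3)b\Lambda$. For fixed $\theta$, Lemma~\ref{lem:mom} gives
\[
\|yg/\tau\|_2\le\frac{\sigma_\theta\|g\|_2+b\|g\|_4^2}{\tau}\le U_\theta,
\qquad
\|\xi_\theta(Z_\theta)\|_4\le\frac{\sigma_\theta\|g\|_4+b\|g\|_8^2}{\tau}\le\sqrt2\,U_\theta .
\]
By Lemma~\ref{lem:one}, $\Var\hat\beta\le(1/n+8\chi)\,\E U_\theta^2$. Minkowski's inequality bounds $\E U_\theta^2$ as claimed.
\end{proof}

\subsection{Randomized Trials}

\begin{proof}[Proof of Theorem~\ref{thm:trial}]
\emph{Upper bounds.} Take $\tau\le1$ and $K=\tau^{-1/2}$. Then $\ell^2=O(\tau)$, so $\chi=O(\tau^2)$ because $d\ge4$. The bound \eqref{eq:main} becomes
\begin{equation}\label{eq:simple}
\E\|\hat\beta-\beta\|^2\le\frac{\sigma^2dL}{n\tau}\big(1+O(\sqrt\tau)\big)+O(\tau).
\end{equation}
The choice $\tau=\min\{\Delta/d,\ n^{-1/2}\}$ meets the budget by \eqref{eq:dist}, and gives error $O(1/(n\Delta)+n^{-1/2})$. The estimator $0$ has error at most $B^2$. This proves the upper bound on the rate.

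For the constant, take $\tau=(2\Delta/d)(1-\Delta^{1/4})$. Here $\Delta\to0$, so \eqref{eq:dist} gives $\Dist\le\Delta-\Delta^{5/4}+O(\Delta^{3/2})\le\Delta$ eventually. Since $n\tau^2\to0$, the right side of \eqref{eq:simple} is $(1+o(1))L\sigma^2d^2/(2n\Delta)$.

\emph{Lower bounds.} It suffices to show that
\begin{equation}\label{eq:lower}
R_{\rm trial}\ge\max\Big\{\Big(\frac{2n\Delta}{L\sigma^2d^2}+\frac{\pi^2}{B^2}\Big)^{-1},\ \frac12\min\Big\{B^2,\frac{S\sigma}{2\sqrt n}\Big\}\Big\}.
\end{equation}
Let $x^0$ be uniform on a cube of side $s$, and let $C(x)=\frac L2\|x-x^0\|^2$. Let $y=m(X)+\eta$ with independent noise $\eta\sim N(0,\sigma^2)$. Write $u_i=X_i-x_i^0$.

The first bound follows the van Trees argument \citep{gill}. Let $m(x)=\langle\beta,x-x^0\rangle$. Draw the coordinates of $\beta$ independently with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$, where $a=B/\sqrt d$. All these populations lie in $\cP$. The prior density $\rho$ satisfies $\E\|\nabla\log\rho\|^2=\pi^2d^2/B^2$.

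The experimenter's choices depend on $\beta$ only through the data. So the gradient in $\beta$ of the joint log-density of $\beta$ and the data is
\[
U=\nabla\log\rho(\beta)+\sigma^{-2}\sum_i\eta_iu_i .
\]
Each $\eta_i$ is independent of $\beta$, $u_i$ and the past, so the terms are orthogonal. The budget gives $\sum_i\E\|u_i\|^2\le2n\Delta/L$. Therefore
\[
\E\|U\|^2\le\frac{\pi^2d^2}{B^2}+\frac{2n\Delta}{L\sigma^2}.
\]
For any estimator with finite risk, integration by parts in $\beta$ gives $\E\langle\hat\beta-\beta,U\rangle=d$. Cauchy--Schwarz yields the first bound in \eqref{eq:lower}.

The second bound is a standard two-point argument. Let $\epsilon^2=\min\{B^2,S\sigma/(2\sqrt n)\}$ and
\[
m^\pm(x)=\pm\frac{\epsilon^2}{S}\sin\frac{S(x_1-x_1^0)}{\epsilon}.
\]
Both populations lie in $\cP$, and their average effects are $\pm\epsilon e_1$. Whatever the experimenter does, each observation contributes at most $2\epsilon^4/(S^2\sigma^2)\le1/(2n)$ to the Kullback--Leibler divergence. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. Since $\|\hat\beta-\epsilon e_1\|^2+\|\hat\beta+\epsilon e_1\|^2\ge2\epsilon^2$, the two risks sum to at least $\epsilon^2$.
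\end{proof}

\subsection{Curvature and Identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(a)]
Choose distinct $a_0,\dots,a_{d+1}$ in $(\max\{\gamma,\mu\},L]$, and let $\alpha_j=\prod_{k\ne j}(1/a_j-1/a_k)^{-1}$. Then $\sum_j\alpha_jF(1/a_j)$ is the divided difference of order $d+1$ of $F$. It vanishes when $F$ is a polynomial of degree at most $d$. For $F(t)=1/t$ it equals
\[
\sum_j\alpha_ja_j=(-1)^{d+1}\prod_ja_j\ne0 .
\]
Let $\varphi\ge0$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Put $\psi(v)=v_1\varphi(v)$.

A type consists of a uniform index $j$ and an independent point $x^0$. This point has the uniform density $\rho$ on $[-R,R]^d$, where $R=s+1+1/\mu$. Set
\[
C(x)=\tfrac{a_j}2\|x-x^0\|^2,\qquad m^\pm(x)=\pm\epsilon\,\alpha_j\,\varphi(x)\,\psi\big(a_j(x-x^0)\big).
\]
Let $y\in\{-\sigma,\sigma\}$ have mean $m^\pm(X)$. For small $\epsilon>0$, both populations lie in $\cP$. Their average effects are
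\[
\pm\frac{\epsilon\,\E\varphi(x^0)}{d+2}\Big(\sum_j\alpha_ja_j\Big)e_1\ne0 .
\]

Suppose first that $h$ is smooth, with $\nabla^2h\preceq\gamma I$. The best response is the unique solution of $x^0=X-\nabla h(X)/a_j$. The right side is the gradient of a smooth strongly convex function of $X$, so it is a diffeomorphism of $\R^d$. For bounded continuous $\phi$, changing variables gives
\[
\E[\phi(X)y]=\frac{\pm\epsilon}{d+2}\int\phi(x)\,\varphi(x)\,\psi(\nabla h(x))\sum_j\alpha_j\,\rho\Big(x-\frac{\nabla h(x)}{a_j}\Big)\det\Big(I-\frac{\nabla^2h(x)}{a_j}\Big)dx .
\]
Wherever $\varphi(x)\psi(\nabla h(x))\ne0$, we have $\|x\|\le1$ and $\|\nabla h(x)\|\le1$. There the factor $\rho$ equals $(2R)^{-d}$ for every $j$. The determinant is a polynomial of degree at most $d$ in $1/a_j$. So the sum over $j$ vanishes, and $\E[\phi(X)y]=0$.

For general $h$, mollify. The mollified bonuses have Hessian at most $\gamma I$ and converge to $h$ locally uniformly. Each agent's objective is $(a_j-\gamma)$-strongly concave throughout, so the best responses converge. Bounded convergence gives $\E[\phi(X)m^\pm(X)]=0$ again.

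Thus in both populations $y/\sigma$ is a fair sign, independent of $X$. The law of $X$ depends only on the costs, which are the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(b)]
Let $h^\gamma$ be the pointwise infimum of all functions that are at least $h$ and have upward curvature at most $\gamma$. Fix an agent for whom the conclusions of Lemma~\ref{lem:law} hold, and let $\lambda=h(X)-C(X)$. The function $\lambda+C$ belongs to this family. Hence
\[
h\le h^\gamma\le\lambda+C,
\]
with equality at $X$. An infimum of concave functions is concave, so $h^\gamma$ has upward curvature at most $\gamma$. The display shows that $X$ is a best response to $h^\gamma$. Both outer functions are differentiable at $X$, so $\nabla h^\gamma(X)=\nabla h(X)$.

It remains to check uniqueness. If $x\ne X$, then $\lambda+C-h$ is bounded away from zero on a ball around $x$. Let $\varphi\ge0$ be smooth and supported in this ball, with $\varphi(x)>0$. For small $\epsilon>0$, the function $\lambda+C-\epsilon\varphi$ is at least $h$, and its Hessian is at most $\gamma I$ because $L<\gamma$. So $h^\gamma(x)<\lambda+C(x)$.
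\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $a\in(1/L,1/\mu)$. Let $A=a(I+N)$, where $N$ is a small random symmetric matrix supported on the top left $3\times3$ block. Let $x^0$ be independent of $N$ and uniform on a cube of side $s$. Set
\[
C(x)=\tfrac12(x-x^0)^TA^{-1}(x-x^0),\qquad m(x)=\tfrac BL\,e_1^TA^{-1}(x-x^0),\qquad y=m(X).
\]
This population lies in $\cP$. Under the linear bonus $\omega$, we have $X=x^0+A\omega$ and $y=B\omega_1/L$. So it suffices to find two laws of $N$ that give the same law of $N\omega$ for every $\omega$, but different means of $F(N)=((I+N)^{-1})_{11}$.

Use the six coordinates $N_{jk}$ with $j\le k\le3$. Put $\partial_{jj}=\partial/\partial N_{jj}$, and $\partial_{jk}=\partial_{kj}=\frac12\,\partial/\partial N_{jk}$ for $j<k$. Define
\[
\mathcal D=\det(\partial_{jk})=\partial_{11}\partial_{22}\partial_{33}+2\partial_{12}\partial_{13}\partial_{23}-\partial_{11}\partial_{23}^2-\partial_{22}\partial_{13}^2-\partial_{33}\partial_{12}^2 .
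\]
The cubic Taylor term of $F$ at zero is $-(N^3)_{11}$, and
\[
(N^3)_{11}=N_{11}^3+2N_{11}(N_{12}^2+N_{13}^2)+N_{22}N_{12}^2+N_{33}N_{13}^2+2N_{12}N_{13}N_{23}.
\]
Only the last monomial survives $\mathcal D$, so $\mathcal DF(0)=-1/2$.

Take a small ball around zero on which $\mathcal DF<0$, and let $\rho$ be its uniform density. Let $\varphi\ge0$ be smooth, nonzero and supported inside the ball. For small $\epsilon>0$, both $\rho\pm\epsilon\mathcal D\varphi$ are probability densities. They give different means of $F$, since $\int F\,\mathcal D\varphi=-\int\varphi\,\mathcal DF>0$.

Finally, for $t,\omega\in\R^d$, write $t^TN\omega=\tr(\Gamma N)$ on the $3\times3$ block. Here $\Gamma$ is the corresponding block of $(t\omega^T+\omega t^T)/2$, which has rank at most two. Hence
\[
\mathcal De^{i\tr(\Gamma N)}=\det(i\Gamma)\,e^{i\tr(\Gamma N)}=0 .
\]
Integrating by parts shows that $N\omega$ has the same characteristic function under both densities.
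\end{proof}

\subsection{Agent Outcomes}

\begin{proof}[Proof of Theorem~\ref{thm:ao}]
By \eqref{eq:moreau}, $g\in\partial C_\theta(X)$. This means that $X=x_\theta(g)$, and so $m_\theta(X)=r_\theta(g)$. Applying \eqref{eq:stein} to $\phi=r_\theta\circ\nabla C_K$ gives
\[
\E\hat\nu=\E\big[K^{-1}H(Z)\,\nabla r_\theta(g)\big].
\]
By \eqref{eq:H} with $\Lambda=K$, we have $\|I-H/K\|\le K/(K+\mu)\le K/\mu$. By Lemma~\ref{lem:mom}, $\E\|\nabla r_\theta(g)-\nabla r_\theta(0)\|\le S\sqrt{dK\tau}$. Since $\nu=\E\nabla r_\theta(0)$, the bias is at most $BK/\mu+S\sqrt{dK\tau}$. For the variance, apply Lemma~\ref{lem:var} with $b=B$ and $\Lambda=K$, and divide by $K^2$.

For the sample size, take $K=\mu\min\{1,\epsilon/(4B)\}$, so that $\ell^2\le2\tau/K$. If $d\ge3$ and $\tau\le\min\{1,Ks^2/72\}$, then $\chi\le(72\tau/(Ks^2))^{3/2}$. The error is therefore at most $\epsilon^2/8$ plus a polynomial in the parameters and $1/\epsilon$ times $1/(n\tau)+\sqrt\tau$. Choose $\tau$ and then $n$ as in Theorem~\ref{thm:main}.
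\end{proof}

\end{document}
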